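# Tight Bounds in $k$ and $p$ for Explainable $k$-Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explainable $k$-medians, in which the clusters must be the leaves of a decision tree that tests one feature at each node. The price of explainability is the worst-case factor by which this restriction increases the optimal cost. We show that under the $\ell_p$ norm it is
$$\Theta\big(\log k\cdot\log(1+\min\{p,\log k\})\big)$$
for all $k\ge2$ and $1\le p\le\infty$, with absolute constants. In particular, the price under $\ell_\infty$ is $\Theta(\log k\log\log k)$. The previous upper bound grew linearly in $p$, and the previous lower bound was $\Omega(\log k)$.

## 1 Introduction

Clusterings often support decisions that someone has to justify. A hospital that groups patients, or a lender that groups applicants, may be asked why a person was placed in one group. Proximity to a cluster center is a poor answer, because it depends on every feature at once. Dasgupta, Frost, Moshkovitz and Rashtchian [DFMR20] proposed describing the clusters by a small decision tree, and asked how much this increases the clustering cost.

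For $k$-medians under $\ell_1$, the answer is $\Theta(\log k)$ [DFMR20, GPSY23, MS23]. That norm is special because it is a sum over features. Larger $p$ is appropriate when one large discrepancy should count for more than many small ones, and $\ell_\infty$ counts only the largest. For general finite $p$, the best previous bound is $O(p(\log k)^{1+1/p-1/p^2}\log\log k)$ [MPS25]. This leaves open the correct growth in $k$, and whether the price needs to grow with $p$ at all. We determine the price as a function of both parameters.

### 1.1 Explainable $k$-Medians under the $\ell_p$ Norm

**Threshold trees.** A *cut* $(i,\theta)$ sends $u\in\mathbb R^d$ left if $u_i\le\theta$, and right otherwise. A *threshold tree* is a binary tree with a cut at each internal node. It *separates* a set $C$ of $k$ centers if each leaf contains exactly one center. In that case $T(x)$ denotes the center in the leaf of $x$.

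**Price of explainability.** A partition $X_1,\dots,X_k$ of a finite multiset $X\subset\mathbb R^d$ has cost $\sum_j\min_y\sum_{x\in X_j}\|x-y\|_p$. Divide the least cost of a partition given by a threshold tree with $k$ leaves by the least cost of any partition into $k$ parts. We write $\mathrm{PoE}_p(k)$ for the supremum of this ratio over all $d$ and all $X$ with positive optimal cost.

Throughout, $k\ge2$, logarithms are natural, and hidden constants are absolute.

### 1.2 Our Contributions

We begin with a warm-up that handles small $p$.

**Theorem 1.1.** *Let $1\le p\le2$. For every set $C$ of $k$ centers, there is a random threshold tree $T$ separating $C$ such that for all $x\in\mathbb R^d$ and $c\in C$,*
$$\mathbb E\|T(x)-c\|_p\le O(\log k)\,\|x-c\|_p.$$

Our main upper bound shows that the dependence on $p$ is only logarithmic, and that it stops at $p\approx\log k$.

**Theorem 1.2.** *Let $2\le p\le\infty$. For every set $C$ of $k$ centers, there is a random threshold tree $T$ separating $C$ such that for all $x\in\mathbb R^d$ and $c\in C$,*
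$$\mathbb E\|T(x)-c\|_p\le O\big(\log k\cdot\log(1+\min\{p,\log k\})\big)\,\|x-c\|_p.$$

Both constructions look only at the centers. For comparison, at $p=\log k$ the bound of [MPS25] is $O(\log^2k\log\log k)$. We also prove a matching lower bound. To our knowledge, it is the first to exceed $\Omega(\log k)$ for any $p$.

**Theorem 1.3.** *For all $1\le p\le\infty$, we have $\mathrm{PoE}_p(k)=\Omega\big(\log k\cdot\log(1+\min\{p,\log k\})\big)$.*

Apply the upper bounds to optimal centers, with $c$ the center nearest to $x$. The triangle inequality then gives the following.

**Corollary 1.4.** *For all $k\ge2$ and $1\le p\le\infty$,*
$$\mathrm{PoE}_p(k)=\Theta\big(\log k\cdot\log(1+\min\{p,\log k\})\big).$$

| Reference | Norm | Price of explainability |
|---|---|---|
| [DFMR20, GPSY23, MS23] | $p=1$ | $\Theta(\log k)$ |
| [MS21] | $p=2$ | $\Omega(\log k)$ and $O(\log^{3/2}k)$ |
| [MPS25] | $1\le p<\infty$ | $O(p(\log k)^{1+1/p-1/p^2}\log\log k)$ |
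| Corollary 1.4 | $1\le p\le\infty$ | $\Theta(\log k\cdot\log(1+\min\{p,\log k\}))$ |

**Algorithmic and technical ideas.** Rescaling the coordinates by exponential random variables turns $\ell_p$ into $\ell_\infty$, and it preserves threshold trees. We rescale once, and divide the coordinates of $x-c$ into light and heavy ones according to their scaled size.

Cuts on light coordinates are charged to information. Each node keeps a posterior distribution over the centers. We place each threshold so that its density near $c$ is $O(\log p)$ times the information it reveals about $c$, up to an error exponentially small in $p$. The information totals at most $\log k$, and the distribution of the exponential scalings controls the total error.

Heavy coordinates have expected total size exponentially small in $p$, relative to $\|x-c\|_p\log k$. The difficulty is to avoid paying for them again at every distance scale. We make the algorithm stable, so that changing the outcome of one cut changes the law of all later cuts by a factor of only $2^{O(p)}$. A coupling then shows that each threshold is harmful at only $O(1)$ scales in expectation.

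### 1.3 Preliminaries

We use standard Chernoff bounds and two further facts.

**Fact 1.5** (Max stability; see [And17, WZ26]). *If $\xi,\xi_1,\dots,\xi_d$ are independent exponential variables of rate $1$, then $\max_i|v_i|\xi_i^{-1/p}$ has the same law as $\|v\|_p\,\xi^{-1/p}$.*

**Fact 1.6** (Mecke equation [LP17, Theorem 4.1]). *For a Poisson process $\Pi$ with finite intensity measure $\kappa$ and measurable $f\ge0$,*
$$\mathbb E\sum_{\omega\in\Pi}f(\omega,\Pi)=\int\mathbb Ef(\omega,\Pi\cup\{\omega\})\,\kappa(d\omega).$$

Our algorithms are described along one path of an infinite tree, whose cuts are grouped into finite *rounds* $1,2,\dots$. After a cut, both children continue the algorithm with fresh randomness. Any two centers are eventually separated, almost surely. To obtain $T$, we bypass each node whose centers all go to the same child, and we stop when one center remains. Thus a point takes its own side of a cut unless that side has no center left.

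Fix a point $x$ and a center $c$. A *split* is a cut that separates $x$ from $c$. We say that $x$ *departs* at the first split on the path of $c$ at which some center reaching that node lies on the side of $x$. Until it departs, $x$ is routed with $c$. The *detour* at a split $\omega$ follows $c$ up to $\omega$, takes the side of $x$ there, and takes the side of $c$ at all later cuts.

Fix also a cutoff $J\ge0$. For a split $\omega$ and a sequence $\Gamma$ of cuts grouped into rounds, the set $B(\omega,\Gamma)$ of *bad rounds* consists of:

- round $J+1$;
- each round $m\le J$ that contains a split;
- the round, if any, in which $\Gamma$ separates from $c$ the last of the centers on $x$'s side of $\omega$.

**Lemma 1.7.** *Suppose $x$ departs at $\omega$ in round $j\le J$. Obtain $\Gamma$ from the cuts of the detour by deleting $\omega$, or by replacing it with any cut. Let $m$ be the first round of $B(\omega,\Gamma)$ with $m\ge j$. Then before round $m$, no cut of the detour other than $\omega$ separates $T(x)$ from $c$.*

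*Proof.* This is immediate if $m=j$, so let $m>j$. At the start of round $j$, some center on $x$'s side of $\omega$ is still with $c$. Rounds $j,\dots,m-1$ are not bad. Hence some such center $z$ is not separated from $c$ by $\Gamma$ before round $m$, and $\Gamma$ has no split in these rounds. So $z$ follows the detour through round $m-1$, and $x$ is routed with it. The center $T(x)$ reaches every node through which $x$ is routed. ∎

## 2 Related Works

### 2.1 Explainable Clustering

For $\ell_1$, [DFMR20] proved the bounds $O(k)$ and $\Omega(\log k)$. The upper bound was improved to $O(\log^2k)$ [GJPS21], to $O(\log k\log\log k)$ [MS21, EMN22], and finally to $O(\log k)$ [GPSY23, MS23]. The tight analyses rely on the cuts being drawn from a fixed distribution. Our coupling takes the place of that property when cuts are chosen adaptively.

The cut density in our warm-up comes from [MS21] for $p=2$ and from [MPS25] for general $p$. Those papers also track a fallback center for a point that loses its own center, an idea on which Lemma 1.7 builds. Our lower bound follows the template of [DFMR20], with random centers and a few points near each.

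### 2.2 Exponential Scalings and the $\ell_\infty$ Norm

Exponential scalings are a standard way to reduce $\ell_p$ to $\ell_\infty$ [And17]. Woodruff and Zhou [WZ26] combine them with multiplicative weights for distributed experts, using the fact that few scaled entries exceed a threshold. We use a weighted form of that fact for heavy coordinates.

For nearest neighbor search in $\ell_\infty$, Indyk [Ind01] obtained approximation $O(\log\log d)$ with axis-parallel cuts that may duplicate points. Our choice of thresholds is a region-growing argument related to his and to Seymour's [Sey95]. Andoni, Croitoru and Pătraşcu [ACP08] proved a matching decision-tree lower bound using a product measure with doubly exponential tails. We use a finely discretized measure of the same kind. A factor $\log p$ also arises in nearest neighbor search for $\ell_p$ [AN25].

Our stability arguments use randomized response [War65] and the exponential mechanism [MT07]. The comparison of partition functions in Lemma 5.2 is in the style of localized PAC-Bayes bounds [Cat07].

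## 3 Warm-Up: Simple Algorithm for $p\le2$

Each round samples a center, called the *anchor*, and makes random cuts that tend to avoid it. Multiplicative weights keep the anchor close to the center whose path we are following.

> **Algorithm 1.** Give every center weight $1$. For $j=1,2,\dots$:
>
> 1. Set $\lambda_j=2^{j-1}/\mathrm{diam}_p(C)^p$. Sample an anchor $a^j\in C$ with probability proportional to its weight.
> 2. Sample a Poisson process of cuts meeting the bounding box of $C$, with intensity $\lambda_j\,p\,|\theta-a^j_i|^{p-1}d\theta$ on coordinate $i$.
> 3. Apply the cuts in lexicographic order. After each, multiply by $3/4$ the weight of every center of $C$ on the side not taken.

Consider the path of a center $c$. For $u\le v$ we have $\int_u^vp|\theta-a|^{p-1}d\theta\ge2^{1-p}(v-u)^p$. So, given the past and $a^j$, the number $N_j(z)$ of round-$j$ cuts separating $z$ from $c$ is Poisson with mean
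$$\mu_j(z)\ge\lambda_j\|z-c\|_p^p/2.$$
We first show that the anchors approach $c$.

**Lemma 3.1.** $\sum_j\lambda_j\,\mathbb E\|a^j-c\|_p^p\le1+16\log k$.

*Proof.* Let $W_j$ be the total weight after round $j$, and let $\nu_j$ be the normalized weights. By Jensen's inequality,
$$\sum_z\nu_j(z)\frac{\mu_j(z)}4\le\log\sum_z\nu_j(z)e^{\mu_j(z)/4}=\log\frac{W_{j-1}}{W_j}+\log\sum_z\nu_{j-1}(z)\left(\tfrac34\right)^{N_j(z)}e^{\mu_j(z)/4}.$$
The last sum has conditional mean $1$, so its logarithm has nonpositive mean. Since $a^{j+1}\sim\nu_j$, the left side has mean at least $\lambda_{j+1}\mathbb E\|a^{j+1}-c\|_p^p/16$. Now sum over $j$, using $W_0=k$ and $W_j\ge1$. The first anchor contributes at most $1$. ∎

Let $\rho_m$ be the largest distance from $c$ to a center that is not separated from $c$ before round $m$.

**Lemma 3.2.** $\mathbb E\sum_m(\lambda_m\rho_m^p-16\log k)_+=O(1)$.

*Proof.* The term $m=1$ vanishes. For $m\ge2$ and $z\in C$, put $y=\lambda_m\|z-c\|_p^p$. Then $z$ survives round $m-1$ with probability at most $e^{-y/4}$. For fixed $z$, the values $y$ double with $m$, so the sum of $ye^{-y/4}$ over those with $y>16\log k$ is $O(k^{-2})$. Sum over $z$. ∎

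*Proof of Theorem 1.1.* Clipping $x$ to the bounding box of $C$ preserves $T(x)$ and does not increase $\delta:=\|x-c\|_p$. So assume that $x$ lies in the box and that $\delta>0$. Call $\|T(x)-c\|_p$ the *penalty*. Let $J$ be the last round with $\lambda_J\delta^p\le(\log k)^{1-p}$, or $0$ if there is none.

For a split $\omega=(i,\theta)$, put $\Delta_\omega=|x_i-c_i|$ and $v_j(\omega)=|\theta-a^j_i|$. Let $\sigma$ be the measure $d\theta/\Delta_\omega$ on splits. Then
$$\int\Delta_\omega^p\,d\sigma=\delta^p,\qquad\int v_j^p\,d\sigma\le(\|a^j-c\|_p+\delta)^p.$$
Lemma 3.1 therefore gives $\mathbb E\sum_{j\le J}\lambda_j\int v_j^p\,d\sigma=O(\log k)$. By Hölder's inequality, for any random $U_j(\omega)\ge0$,
$$\mathbb E\sum_{j\le J}\int p\lambda_jv_j^{p-1}\Delta_\omega U_j\,d\sigma\le O\big((\log k)^{1-1/p}\big)\Big(\int\Delta_\omega^p\;\mathbb E\sum_{j\le J}\lambda_jU_j^p\,d\sigma\Big)^{1/p}.\tag{1}$$

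With $U_j=1$, the left side is the expected number of splits in rounds $1,\dots,J$, and the right side is $O(1)$. Let $\Gamma_c$ be the sequence of cuts on the path of $c$. Then $\mathbb E|B(\omega,\Gamma_c)|=O(1)$ for every $\omega$, and Lemma 3.2 gives
$$\mathbb E\sum_{m\in B(\omega,\Gamma_c)}\lambda_m\rho_m^p=O(\log k).\tag{2}$$

If $x$ does not depart by round $J$, the penalty is at most $\rho_{J+1}$. By Lemma 3.2,
$$\mathbb E\rho_{J+1}\le\big(O(\log k)/\lambda_{J+1}\big)^{1/p}=O(\delta\log k).$$

For departures, condition on the history $\mathcal F_j$ of $c$'s path through the choice of $a^j$, and add the cut $\omega$ to round $j$. Let $U_j(\omega)$ be the conditional mean of the penalty times the indicator that $x$ departs at $\omega$. By Fact 1.6, departures in rounds $1,\dots,J$ contribute exactly the left side of (1).

Let $\Gamma$ be the cuts of the detour with $\omega$ deleted. By Lemma 1.7, on departure the penalty is at most $\rho_m$, computed from $\Gamma$, for some bad round $m\ge j$.

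We compare the laws of $\Gamma$ and $\Gamma_c$. They agree in round $j$. Afterwards, the weights differ only by one factor $3/4$ on some centers, so each anchor probability is at most $4/3$ times larger on the detour. Both $\rho_m$ and the event that $m$ is bad depend only on rounds up to $m$. Hence, by Jensen's inequality,
$$U_j(\omega)^p\le\mathbb E\Big[\sum_{m\in B(\omega,\Gamma_c),\ m\ge j}(4/3)^{m-j}\rho_m^p\;\Big|\;\mathcal F_j\Big].$$
Since $\lambda_j(4/3)^{m-j}=\lambda_m(2/3)^{m-j}$, (2) implies $\mathbb E\sum_{j\le J}\lambda_jU_j^p=O(\log k)$. The right side of (1) is therefore $O(\delta\log k)$. ∎

## 4 Cost-Information Trade-Off

For large $p$, each cut must be placed more carefully. This section describes one cut inside a prescribed interval, called a *window*.

Fix an integer $L\ge8$, and put
$$H=\sum_{s=0}^L\frac1{s+1},\qquad D=4H(L+1),\qquad\beta=2^{-L}.$$
Let $t_0=1/2$. For $0\le s\le L$, let $t_{s+1}=t_s+\frac1{4H(s+1)}$ and $I_s=[t_s,t_{s+1})$. These intervals partition $[1/2,3/4)$, and each has length at least $1/D$.

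> **Algorithm 2.** The input is a coordinate $i$, a window $W$, and a distribution $\nu$ on $C$.
>
> 1. Identify $W$ affinely with $[0,1]$. Choose the orientation so that $q(t):=\nu\{z:z_i>t\}$ satisfies $q(1/2)\le1/2$.
> 2. Let $r$ be the least $s\in\{3,\dots,L-1\}$ with $q(t_{s+1})>2^{-s}$, or $r=L$ if there is none.
> 3. Sample $s\in\{0,\dots,r\}$ with probability $\pi_s\propto2^s$. Cut at a uniform $\theta\in I_s$.
> 4. Let the *report* $y$ be $1$ if the path takes the side above $\theta$, and $0$ otherwise. Flip $y$ with probability $\beta$.
> 5. Let $f_s(u)=\beta+(1-2\beta)\Pr[\theta<u\mid s]$. Multiply each $\nu(z)$ by $f_s(z_i)$ if $y=1$, and by $1-f_s(z_i)$ if $y=0$. Normalize $\nu$.

The update uses $s$ and $y$, but not the realized threshold. Put $\bar f_s=\sum_z\nu(z)f_s(z_i)$ and
$$g(u)=\sum_s\pi_s\,\mathrm{KL}\big(f_s(u)\,\|\,\bar f_s\big)\ge0,$$
where KL is the divergence between Bernoulli distributions. On the path of a center $c$, the report given $s$ is Bernoulli with mean $f_s(c_i)$. So the expected increase in $\log\nu(c)$ is exactly $g(c_i)$. The next lemma shows that this gain pays for the density of thresholds near $c_i$.

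**Lemma 4.1.** *Let $\varphi$ be the density of $\theta$ on $[0,1]$. Then $\varphi\le D$, and whenever $|u-\theta|\le1/D$,*
$$\varphi(\theta)\le O(H)\,(g(u)+\beta).$$

*Proof.* We may assume that $\theta\in I_s$ with $s\le r$. Then $\varphi(\theta)=4H(s+1)\pi_s\le D$.

Suppose first that $s\ge2$, and let $m=s-2$. Since $u\ge t_{s-1}$, we have $f_m(u)=1-\beta$. Also
$$\bar f_m\le\beta+(1-2\beta)q(t_m)\le1/2.$$
If $m\ge4$, the minimality of $r$ gives $q(t_m)\le2^{1-m}$, so $\bar f_m\le2^{2-m}$. In all cases, $\log(1/\bar f_m)=\Omega(s+1)$. The binary entropy of $\beta$ is less than $0.03$, so
$$\mathrm{KL}(1-\beta\,\|\,\bar f_m)\ge(1-\beta)\log(1/\bar f_m)-0.03\ge\tfrac12\log(1/\bar f_m).$$
As $\pi_m=\pi_s/4$, we obtain $g(u)=\Omega((s+1)\pi_s)$.

Now suppose that $s\le1$, so that $\varphi(\theta)=O(H2^{-r})$. If $r=L$, this is $O(H\beta)$. Otherwise, $u\le t_3\le t_r$ gives $f_r(u)=\beta\le2^{-r-1}$, while $\bar f_r\ge q(t_{r+1})>2^{-r}$. We have $\pi_r\ge1/2$, and $\mathrm{KL}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$. Hence $g(u)\ge2^{-r}/16$. ∎

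## 5 Full Algorithm

Let $2\le p<\infty$, and set $\lambda=4\log k$ and $L=\lceil8p\rceil$. Draw independent rate-$1$ exponential variables $\xi_1,\dots,\xi_d$, and rescale every vector $u$ to
$$\tilde u_i=u_i\,(\lambda/\xi_i)^{1/p}.$$
The same scaling is used throughout the tree. Each round cuts every scaled coordinate at the current resolution, leaving a gap around the anchor.

> **Algorithm 3.** Let $R_0$ be the least number in $2^{\mathbb Z}$ that is at least $9\,\mathrm{diam}_\infty(\tilde C)$, and let $R_j=2^{-j}R_0$. Let $\nu$ be uniform and let $a^1$ be any center. For $j=1,2,\dots$:
>
> 1. For each coordinate $i$, consider the windows
> $$\big[\tilde a^j_i+(2n+\tfrac12)R_j,\ \tilde a^j_i+(2n+\tfrac32)R_j\big],\qquad n\in\mathbb Z.$$
> From left to right, run Algorithm 2 with the scaled centers on each window within distance $3R_j$ of $\{\tilde z_i:z\in C\}$. Let $b_i$ be the least of these thresholds at which the path went left, or $0$ if there is none.
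> 2. Sample $a^{j+1}=z\in C$ with probability proportional to
> $$\prod_i\max\Big\{1,\frac{|\tilde z_i-b_i|}{6R_j}\Big\}^{-p}.$$

If a number $u$ is within $R_j$ of some $\tilde z_i$, then round $j$ cuts coordinate $i$ in both $[u-3R_j,u)$ and $[u,u+3R_j]$. This has two consequences on every path.

- **(A)** Two centers not separated by the cuts of round $j$ are within $3R_j$ in scaled $\ell_\infty$ distance. The bound also holds trivially for $j=0$.
- **(B)** If the path takes the side of such a number $u$ at all round-$j$ cuts on coordinate $i$, then $b_i\in[u,u+3R_j]$.

We first record two properties of the scaling.

**Lemma 5.1.** *With probability at least $7/8$, we have $\|\tilde z-\tilde z'\|_\infty\ge\|z-z'\|_p$ for all $z,z'\in C$. Moreover, for every $v\ne0$ and $K>0$,*
$$\mathbb E\sum_i|\tilde v_i|\,\mathbf 1\{|\tilde v_i|>K\|v\|_p\}\le2\lambda K^{1-p}\|v\|_p.$$

*Proof.* By Fact 1.5, each pair fails with probability $e^{-\lambda}=k^{-4}$. A union bound gives the first claim. For the second, put $u_i=\lambda|v_i|^p/(K\|v\|_p)^p$. The $i$-th term has mean at most
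$$|v_i|\lambda^{1/p}\int_0^{u_i}t^{-1/p}dt\le\frac{2\lambda|v_i|^p}{(K\|v\|_p)^{p-1}}.$$
Sum over $i$. ∎

Next, we bound how often $c$ comes close to leaving the gap around the anchor. The bound depends on neither the dimension nor the number of rounds.

**Lemma 5.2.** *On the path of $c$, let $Z$ count the pairs $(j,i)$ with $|\tilde a_i^j-\tilde c_i|\ge R_j/4$. Then $\mathbb EZ\le80\cdot72^p\log k$.*

*Proof.* Round $1$ contributes nothing. For $z\in C$ and $r,R>0$, define
$$w_r(z)=\prod_i\max\{1,|\tilde z_i-\tilde c_i|/r\}^{-p},\qquad N_R(z)=\#\{i:|\tilde z_i-\tilde c_i|\ge R/8\}.$$
Let $R=R_j$, so that round $j+1$ contributes $N_R(a^{j+1})$. By (B), $\|b-\tilde c\|_\infty\le3R$. The sampling weight of $z$ therefore lies between $w_{3R}(z)$ and $w_{9R}(z)$.

Put $\eta=72^{-p}/16$. Given the scaling and the history, Jensen's inequality bounds the mean of $\eta N_R(a^{j+1})$ by
$$\Xi(R):=\log\sum_zw_{9R}(z)e^{\eta N_R(z)}-\log\sum_zw_{3R}(z).$$
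This quantity is nonnegative and depends only on the scaling. Hence $\eta\,\mathbb EZ\le\sum_{R\in2^{\mathbb Z}}\mathbb E\,\Xi(R)$.

We compare both terms of $\Xi$ with the deterministic function
$$\Phi(r)=\log\sum_z\prod_i\big(1+\lambda|z_i-c_i|^p/r^p\big)^{-1},$$
which is nondecreasing and takes values in $[0,\log k]$. Coordinates with $z_i=c_i$ contribute a factor $1$ throughout, so we ignore them.

*First term.* Put $u=\lambda|z_i-c_i|^p/(9R)^p$. The $i$-th factor of $w_{9R}(z)e^{\eta N_R(z)}$ is
$$\min\{1,\xi_i/u\}\exp\big(\eta\mathbf 1\{\xi_i\le72^pu\}\big).$$
Its mean is at most
$$\frac{1-e^{-u}}u+2\eta\min\Big\{72^pu,\frac1u\Big\}\le\frac1{1+u/2}+\frac18\min\Big\{u,\frac1u\Big\}\le\frac1{1+u/4}.$$
The last step uses $\frac1{1+u/4}-\frac1{1+u/2}=\frac{2u}{(u+2)(u+4)}\ge\frac2{15}\min\{u,1/u\}$. The coordinates are independent and $4\cdot9^p\le32^p$. By concavity of the logarithm, the first term has mean at most $\Phi(32R)$.

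*Second term.* Now put $u=\lambda|z_i-c_i|^p/(3R)^p$. Then
$$\mathbb E\log\max\{1,u/\xi_i\}=\int_0^u\frac{1-e^{-t}}t\,dt\le\log(1+3u),$$
because the integral is at most $u$ for $u\le1$, and at most $1+\log u$ for $u\ge1$. Convexity of log-sum-exp gives
$$\mathbb E\log\sum_zw_{3R}(z)\ge\log\sum_z\exp\big(\mathbb E\log w_{3R}(z)\big)\ge\Phi(R).$$

Thus $\mathbb E\,\Xi(R)\le\Phi(32R)-\Phi(R)$. The sum over $R\in2^{\mathbb Z}$ telescopes to at most $5\log k$. ∎

Call a run of Algorithm 2 in round $j$ on coordinate $i$ a *near step* if its window is within $R_j/D$ of $\tilde c_i$. There is at most one near step for each $(j,i)$. On the path of $c$, let $\psi_{j,i}$ be the supremum of that step's normalized density $\varphi$ over thresholds within $R_j/D$ of $\tilde c_i$. Set $\psi_{j,i}=0$ if there is no near step.

**Lemma 5.3.** $\mathbb E\sum_{j,i}\psi_{j,i}=O(H\log k)$.

*Proof.* The quantity $\log\nu(c)$ starts at $-\log k$ and never exceeds $0$. So the nonnegative gains $g$ of all steps have expected sum at most $\log k$. A near step forces $|\tilde a^j_i-\tilde c_i|\ge R_j/2-R_j/D\ge R_j/4$, so there are at most $Z$ near steps. By Lemma 4.1, the expected sum of the $\psi_{j,i}$ is $O(H)(\log k+\beta\,\mathbb EZ)$. Now apply Lemma 5.2 and $\beta\le256^{-p}$. ∎

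We can now bound the error in the scaled space.

**Lemma 5.4.** *For every $x$ and every $c\in C$, Algorithm 3 satisfies*
$$\mathbb E\big\|\widetilde{T(x)}-\tilde c\big\|_\infty\le O\big(H(\log k+L)\big)\,\|x-c\|_p.$$

*Proof.* Assume $\delta:=\|x-c\|_p>0$, and call $\|\widetilde{T(x)}-\tilde c\|_\infty$ the *penalty*. We condition on the scaling until the last paragraph.

Put $\Delta_i=|\tilde x_i-\tilde c_i|$ and $K=2^{11}$. Coordinate $i$ is *light* if $\Delta_i\le K\delta$, and *heavy* otherwise. Define
$$S=\sum_{i\text{ heavy}}\Delta_i,\qquad\Lambda=\mathbb E\Big[\sum_{j,i}\psi_{j,i}\;\Big|\;\xi_1,\dots,\xi_d\Big],\qquad R^*=K\delta(\Lambda+D)+DS.$$
Let $J$ be the last round with $R_J\ge R^*$, or $0$ if there is none.

In each round $j\le J$, every $\Delta_i$ is at most $R_j/D$. So a split on coordinate $i$ can occur only at the near step, and its conditional probability is at most $\psi_{j,i}\Delta_i/R_j$. Using $\psi_{j,i}\le D$ on heavy coordinates, the expected number of splits in these rounds is at most $(K\delta\Lambda+2DS)/R^*\le2$. Thus, with $\Gamma_c$ the cuts on the path of $c$,
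$$\mathbb E|B(\omega,\Gamma_c)|\le4\quad\text{for every split }\omega.\tag{3}$$

**No departure by round $J$.** By (A), the penalty is at most $3R_J<6R^*$.

**Departure on a light coordinate.** By (A), a departure in round $j$ has penalty at most $3R_{j-1}=6R_j$. Light departures in rounds $j\le J$ therefore contribute at most $6K\delta\Lambda$ in expectation.

**Departure on a heavy coordinate.** Fix a heavy coordinate $i$ and a round $j\le J$. Condition on the history $\mathcal F$ of $c$'s path just before the near step of $(j,i)$, assuming that this step exists. Define
$$V_j(\omega,\Gamma)=\sum_{m\in B(\omega,\Gamma),\ m\ge j}R_m.$$

Suppose $x$ departs at the cut $\omega=(i,\theta)$ of this step. Let $\Gamma$ be the cuts of the detour, with $\omega$ replaced by an arbitrary $(i,\theta')$. Let $m$ be as in Lemma 1.7. If $m\le j+1$, the penalty is at most $6R_j\le12R_m$. If $m\ge j+2$, then Lemma 1.7 and (A), applied to round $m-1$, bound it by $6R_m$. Hence, for every $\theta'$,
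$$\text{penalty}\le12\,V_j(\omega,\Gamma).\tag{4}$$

We now compare two continuations of $\mathcal F$:

- the detour, when this step has index $s$, report $y$ and a splitting threshold $\theta$;
- the path of $c$, when this step has the same $s$ and $y$, and threshold $\theta'$.

They have the same anchor and the same updated $\nu$, and both take the side of $c$ from now on. We can therefore couple them to have identical cuts and reports for the rest of round $j$.

The two resulting vectors $b$ agree outside coordinate $i$. On coordinate $i$, no other window contains a split, so the detour has taken the side of $x$ throughout the round. By (B), the two values of $b_i$ differ by at most $4R_j$. Each anchor weight thus changes by a factor of at most $2^p$, and each anchor probability by a factor of at most $4^p$. Given the new anchor and $\nu$, the two futures have the same law. So the law of all later cuts on the detour is at most $4^p$ times their law on the path of $c$.

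Apply this to (4), and average $\theta'$ over its conditional law on the path of $c$. Given $\mathcal F$ and the detour's outcome $(s,y,\theta)$, the expected contribution of departing at $\omega$ is at most
$$12\cdot4^p\,\mathbb E[V_j(\omega,\Gamma_c)\mid\mathcal F,s,y].$$
In this expectation, $\omega$ is a fixed parameter, and $s,y$ are the index and report on the path of $c$.

The detour's outcome $(s,y,\theta)$ has density at most $\pi_sD/R_j$ in $\theta$. Because reports are randomly flipped, the outcome $(s,y)$ has probability at least $\pi_s\beta$ on the path of $c$. Summing over $(s,y)$ and averaging over $\mathcal F$, departures at $(j,i)$ contribute at most
$$\frac{12\cdot4^pD}{\beta}\int\frac{\mathbb E\,V_j((i,\theta),\Gamma_c)}{R_j}\,d\theta,$$
where $\theta$ ranges between $\tilde x_i$ and $\tilde c_i$.

The radii decrease geometrically, so $\sum_jV_j(\omega,\Gamma_c)/R_j\le2|B(\omega,\Gamma_c)|$. By (3), all heavy departures in rounds $j\le J$ contribute at most $96\cdot4^pD\beta^{-1}S$. This is $O(K^p)S$, since $\beta^{-1}\le2^{8p+1}$ and $D=O(2^p)$.

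**Averaging over the scaling.** The three cases total $O(\delta(\Lambda+D))+O(K^p)S$. Lemma 5.3 gives $\mathbb E\Lambda=O(H\log k)$, and Lemma 5.1 gives $K^p\,\mathbb ES=O(\delta\log k)$. Since $D=O(HL)$, the lemma follows. ∎

*Proof of Theorem 1.2.* Let $p_0=2+2\log k$.

Suppose first that $p\le p_0$. Redraw the scaling until the event of Lemma 5.1 holds. This increases nonnegative expectations by a factor of at most $8/7$, and it ensures $\|T(x)-c\|_p\le\|\widetilde{T(x)}-\tilde c\|_\infty$. Here $L=O(\log k)$ and $H=O(\log(1+\min\{p,\log k\}))$, so Lemma 5.4 gives the theorem.

Now suppose that $p>p_0$. For finite $p$, use the same conditioned scaling. Since $\lambda\le2p$, Fact 1.5 gives $\mathbb E\|\tilde v\|_\infty=O(\|v\|_p)$ for every $v$. For $p=\infty$, take $\tilde v=v$.

For each pair of centers, choose a coordinate that attains their scaled $\ell_\infty$ distance. Let $\hat v$ be the restriction of $\tilde v$ to the chosen coordinates, of which there are at most $k^2$. Then for all $z,z'\in C$ and all $v$,
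$$\|\hat z-\hat z'\|_{p_0}\ge\|z-z'\|_p,\qquad\|\hat v\|_{p_0}\le k^{2/p_0}\|\tilde v\|_\infty\le e\|\tilde v\|_\infty.$$
Apply the case $p=p_0$ to the centers $\hat C$, with fresh randomness. The result is a threshold tree on the original features, and
$$\mathbb E\|T(x)-c\|_p\le O(\log k\log p_0)\,\mathbb E\|\hat x-\hat c\|_{p_0}\le O(\log k\log p_0)\,\|x-c\|_p.\qquad∎$$

## 6 Lower Bound

We draw the centers from a product measure under which every small box has a large boundary. Since the price is at least $1$, we may assume that $k$ exceeds a large absolute constant. Set
$$P=\min\{p,\tfrac18\log k\},\qquad\alpha=\frac1{\log k},\qquad M=\Big\lfloor\frac{\log(1+P)}\alpha\Big\rfloor,\qquad d=\lceil k^{1/4}\rceil.$$
It suffices to prove $\mathrm{PoE}_p(k)=\Omega(M)$. We read $1/p$ as $0$ when $p=\infty$.

Let $\mu_1$ be the distribution on $\{0,\dots,M\}$ with tails
$$q_m:=\mu_1(\{m,\dots,M\})=\exp(1-e^{\alpha m}),$$
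and let $\mu=\mu_1^{\otimes d}$. Note that $q_M\ge e^{-P}\ge k^{-1/8}$. Since $\alpha e^{\alpha m}\le1$, every $m\le M$ satisfies
$$\mu_1(m)\ge q_m\big(1-\exp(-\alpha e^{\alpha m})\big)\ge\frac\alpha2\,q_m\log\frac e{q_m}\ge k^{-1/4}.\tag{5}$$

A *box* is a set $Q=\prod_i\{a_i,\dots,b_i\}\subseteq\{0,\dots,M\}^d$. Its *boundary* $\partial Q$ consists of the points $z\in Q$ with $z_i=a_i>0$ or $z_i=b_i<M$ for some $i$.

**Lemma 6.1.** *Every box satisfies $\mu(\partial Q)\ge(1-\mu(Q)^{\alpha/2})\,\mu(Q)$. In particular, if $\mu(Q)\le k^{-1/4}$, then $\mu(\partial Q)\ge\mu(Q)/10$.*

*Proof.* We claim that an interval $\{a,\dots,b\}$ of mass $w$ has boundary mass at least $\frac\alpha2w\log(1/w)$.

- If $a>0$, apply (5) at $a$. We have $w\le q_a$, and $t\log(e/t)$ is increasing on $[0,1]$.
- If $a=0$ and $b<M$, apply (5) at $b$. We have $w\log(1/w)\le1-w\le q_b$.
- Otherwise $w=1$, and there is nothing to prove.

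Let $w_i$ be the mass of the $i$-th interval of $Q$. The coordinates are independent conditioned on $Q$. So the conditional probability of avoiding $\partial Q$ is at most $\prod_iw_i^{\alpha/2}=\mu(Q)^{\alpha/2}$. Finally, $k^{-\alpha/8}=e^{-1/8}<0.9$. ∎

**Lemma 6.2.** *There is a set $C\subseteq\{0,\dots,M\}^d$ of $k$ centers with the following properties.*

1. *Any two centers are at $\ell_p$ distance at least $\rho:=Md^{1/p}/(12e)$.*
2. *Every box with $\mu(Q)\ge k^{-1/2}$ contains at least two centers.*
3. *If $k^{-1/2}\le\mu(Q)\le k^{-1/4}$, then $\partial Q$ contains at least $k\mu(Q)/20$ centers.*

*Proof.* Draw $k$ centers independently from $\mu$. There are at most $(M+1)^{2d}=\exp(O(k^{1/4}\log\log k))$ boxes. By Lemma 6.1 and Chernoff bounds, each violates property 2 or 3 with probability $\exp(-\Omega(\sqrt k))$.

For property 1, note that $q_{\lfloor M/2\rfloor+1}\le e^{1-\sqrt2}<2/3$, since $P\ge1$. So for two centers $z,z'$, each coordinate has $z_i=M$ and $z'_i\le M/2$ with probability at least $e^{-P}/3$. There are at least $de^{-P}/6$ such coordinates, except with probability $\exp(-\Omega(k^{1/8}))$. In that case, since $P\le p$,
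$$\|z-z'\|_p\ge\frac M2\Big(\frac{de^{-P}}6\Big)^{1/p}\ge\rho.$$
A union bound over all boxes and pairs completes the proof. ∎

*Proof of Theorem 1.3.* For each $c\in C$, the data set contains $2k$ copies of $c$ and the two *satellites* $c\pm(1,\dots,1)$. The optimal cost is positive and at most $2kd^{1/p}$.

Consider any threshold tree with $k$ leaves. If two centers share a leaf, pairing their copies shows that the cost is at least $2k\rho$. So suppose that every leaf contains exactly one center.

Each node defines a nonempty box. By property 2, every leaf box has measure less than $k^{-1/2}$. On each root-to-leaf path, select the first node whose box has measure at most $k^{-1/4}$. The selected boxes partition $\{0,\dots,M\}^d$. By (5), a nonempty child retains at least a $k^{-1/4}$ fraction of its parent's measure, so every selected box has measure at least $k^{-1/2}$.

By property 3, at least $k/20$ centers lie on the boundaries of their selected boxes. Each of them has a satellite $x$ outside the region of its selected node. This satellite lands in the leaf of another center $c'$, and
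$$\|x-c'\|_p\ge\rho-d^{1/p}\ge\rho/2.$$
Pair each such satellite with its own copy of $c'$. Whichever point serves as the median of that leaf, the pair costs at least $\rho/2$.

Every tree therefore costs at least $k\rho/40$, which is $\Omega(M)$ times the optimal cost. ∎

## Conclusion

We determined the price of explainability for $k$-medians under every $\ell_p$ norm, up to an absolute constant. It grows logarithmically in $p$ until $p$ reaches $\log k$, and it remains $\Theta(\log k\log\log k)$ from there to $p=\infty$. The upper bound for $p\ge2$ uses a single exponential rescaling, charges light coordinates to information, and handles heavy coordinates through stability.

Our constants are large. The leading constant is known for $\ell_1$ [GPSY23], and finding it for other norms is a natural next question. It would also be interesting to maintain trees with these guarantees as centers are inserted and deleted, as in [MPS25].
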